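# Sample Conversion Between Partially Identical Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two ferromagnetic Ising models on $p$ nodes share an unknown subgraph on a known cluster. Their other edges are known and differ in at most $s$ places. This paper asks how many samples of the first model are needed, in the worst case, to produce a sample of the second. The coupling $\lambda$, the degree bound $d\ge2$, and the relative size of the cluster are fixed, and the edge bound is at least a power of $p$. At every temperature, the answer is of order $\min\{e^{\Theta(s)},\log p\}$. If $(d-1)\tanh\lambda<1$ and $\log\log p\ll s\le p^{o(1)}$, there is an all-or-nothing threshold at $n^*=(\log p)/I$, where $I$ is the mutual information across an isolated edge. Just above $n^*$, all the samples can be converted with vanishing total variation error. Just below it, the error for a single output tends to one. In the same temperature range, $n^*$ is also the threshold for approximate conversion in Hamming distance when $s$ and the edge bound are linear in $p$. In contrast, just over $n^*/2$ samples suffice for one output if the shared subgraph is a matching and there are $p^{o(1)}$ other edges.**

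## I. Introduction

A graphical model describes a family of random variables through the graph of their direct interactions. Many systems give rise to several such graphs with a common core. Examples are a gene network under two conditions, or an infrastructure before and after a planned extension. Sihag and Tajer [1], [2] model this situation by two Ising graphs that agree on a known cluster of nodes. They observe that the two data sets carry redundant information, and they bound the number of samples needed to recover both graphs.

In this paper, we ask whether the redundancy is strong enough for one data set to replace the other. Suppose that the edges outside the shared subgraph are given as side information. *Can samples of the first model be turned into samples of the second without learning the shared subgraph?*

The limits on structure learning do not answer this question. If the graphs are equal, one sample suffices. In general, their likelihood ratio is known up to a constant, so rejection sampling works at a cost independent of $p$. A converter may also edit and combine its inputs in any way. We show that, in the worst case, this freedom offers no escape from the choice between an exponential cost in $s$ and the cost of learning neighborhoods. At high temperature we identify the latter cost with its exact constant.

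Structure learning of a single bounded-degree Ising model takes order $\log p$ samples [3]–[5], and necessary conditions for approximate recovery are given in [6]. Inference from related Ising models is studied in [1], [2], [7]–[9]. The goal in all of these works is to estimate a graph or its parameters.

Producing samples of one law from another goes back to rejection sampling [10], and our error criterion is Le Cam's deficiency [11]. The closest earlier work is by Block and Polyanskiy [12], who characterize the sample complexity of rules that *select* one of their inputs; see also [13]. Sample amplification [14] seeks additional samples of the same law, and [15] studies computational obstacles to learning to sample from Ising models. In contrast to [12], our necessary conditions apply to arbitrary converters, with no limit on computation. The main step shows that, on a suitable random shared subgraph, a successful converter below $n^*$ is forced to act as a selector.

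Several ingredients are borrowed. The quantity $n^*$ is the usual channel coding threshold for identifying one of $p$ candidates, as in database alignment [16]. The idea that preserving a correlation forces copying comes from non-interactive simulation [17], and we use its stable form [18]. Our truncation of likelihood ratios follows the soft covering method [19], and our neighborhood estimator follows the screen-and-prune approach of [4].

## II. Graph Model

Let $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, be undirected graphs on $V=\{1,\dots,p\}$, and let $\mathcal X=\{-1,1\}$. The Ising model on $\mathcal G_i$ is

$$f_i(x)=\frac1{Z_i}\exp\Big(\lambda\sum_{(u,v)\in E_i}x_ux_v\Big),\qquad x\in\mathcal X^p,\tag{1}$$

where $\lambda>0$ and each edge is counted once. We define

$$t\triangleq\tanh\lambda,\qquad I(t)\triangleq\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad n^*\triangleq\frac{\log p}{I(t)}.\tag{2}$$

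On a forest, the edge products $x_ux_v$ are independent and have mean $t$.

## III. Problem Formulation

### A. Graph Similarity Model

Fix $\eta\in(0,1)$ and a known cluster $V_c\subset V$ of $\lfloor\eta p\rfloor$ nodes.

**Definition 1** ([1])**.** *The graphs are $\eta$-similar if they have the same edges inside $V_c$.*

We write $E_i=H\cup A_i$. Here $H$ is the set of *shared* edges inside $V_c$, and $A_i$ is the set of *private* edges, each of which has an endpoint outside $V_c$. The class $\bar{\mathcal I}$ consists of the $\eta$-similar pairs in which each graph has maximum degree at most $d\ge2$ and at most $k$ edges. Unlike [1], we impose no separate bound on $|H|$.

### B. Conversion Criteria

We observe independent samples $X^1,\dots,X^n$ from $f_1$, with $n\ge1$. A *converter* is a randomized map $\phi:\mathcal X^{n\times p}\to\mathcal X^{m\times p}$. It may depend on $A_1$, $A_2$ and the parameters of the class, but not on $H$. Let $Q_H$ be the law of its output. The conversion error is

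$$\mathsf P(n,m,s)\triangleq\max_{|A_1\Delta A_2|\le s}\ \min_\phi\ \max_H\ d_{\rm TV}\big(Q_H,f_2^{\otimes m}\big),\tag{3}$$

where the maxima range over choices that give a pair in $\bar{\mathcal I}$.

For approximate conversion, we take $m=1$ and tolerate errors in some spins. Let $d_{\rm W}$ be the smallest expected Hamming distance over all couplings of two laws. The distortion is

$$\mathsf D(n,s)\triangleq\max_{|A_1\Delta A_2|\le s}\ \min_\phi\ \max_H\ d_{\rm W}(Q_H,f_2).\tag{4}$$

All limits are taken as $p\to\infty$, with $\lambda,d,\eta$ and $\alpha,\varepsilon\in(0,1)$ fixed.

## IV. Main Results

### A. Sufficient Conditions

The first theorem uses rejection sampling in part (a) and neighborhood learning in parts (b) and (c).

**Theorem 1.**

*(a) For every $\lambda$, we have $\mathsf P(n,1,s)\le\exp(-ne^{-2\lambda s})$.*

*(b) If $(d-1)t<1$, $s\le p^{o(1)}$, and $(1+\varepsilon)n^*\le n\le p^{o(1)}$, then $\mathsf P(n,n,s)\to0$.*

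*(c) If $(d-1)t<1$ and $n\ge(1+\varepsilon)n^*$, then $\mathsf D(n,s)=o(p)$ for every $s$.*

In a smaller class, conversion is strictly easier than learning a neighborhood.

**Theorem 2.** *Let $\lambda$ be arbitrary. Suppose that $|A_1\cup A_2|\le p^{o(1)}$ and that $H$ is restricted to be a matching. If $n\ge(\frac12+\varepsilon)n^*$, then some converter with one output has total variation error $o(1)$, uniformly in $H$.*

With at most $(1-\varepsilon)n^*$ samples, no decoder can reliably find the partner of a given node in a matching (Remark 1). The converter of Theorem 2 instead modifies every plausible partner. This damages $o(\sqrt p)$ other edges, which is too few to be noticed.

### B. Necessary Conditions

Our main result shows that this saving disappears once $H$ may contain paths.

**Theorem 3.** *Let $\lambda$ be arbitrary and $k\ge p^\alpha$. There is $\kappa=\kappa(\lambda,\alpha,\varepsilon)>0$ such that, uniformly in $s\ge2$ and $n\le(1-\varepsilon)n^*$,*

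$$\mathsf P(n,1,s)\ge1-(n+1)e^{-\kappa s}-o(1).\tag{5}$$

*This holds even if $A_1=\emptyset$ and both graphs are disjoint unions of paths of bounded length.*

Theorems 1(a) and 3 separate two regimes.

1. $s=o(\log\log p)$: Rejection sampling needs only $(\log p)^{o(1)}$ samples, and no converter avoids the exponential dependence on $s$.
2. $s=\omega(\log\log p)$: The right side of (5) tends to one, so every converter needs $(1-o(1))n^*$ samples.

When linearly many edges differ, tolerating a small fraction of wrong spins does not help.

**Theorem 4.** *Let $\lambda$ be arbitrary and $s,k\ge\alpha p$. There is $\theta=\theta(\lambda,\alpha,\eta)>0$ such that $\mathsf D(n,s)\ge\theta p$ for all $n\le(1-\varepsilon)n^*$ and all large $p$.*

Combining the two kinds of conditions gives sharp thresholds.

**Corollary 1** (Optimal sample complexity)**.** *Let $(d-1)t<1$, and put $n_-=\lfloor(1-\varepsilon)n^*\rfloor$ and $n_+=\lceil(1+\varepsilon)n^*\rceil$.*

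*(a) If $k\ge p^\alpha$ and $\log\log p\ll s\le p^{o(1)}$, then $\mathsf P(n_-,1,s)\to1$ and $\mathsf P(n_+,n_+,s)\to0$.*

*(b) If $s,k\ge\alpha p$, then $\mathsf D(n_-,s)=\Theta(p)$ and $\mathsf D(n_+,s)=o(p)$.*

At any temperature, $O(\log p)$ samples recover $H$ exactly [5]. Together with Theorems 1(a) and 3, this gives the following.

**Corollary 2** (All temperatures)**.** *Let $k\ge p^\alpha$ and $s\ge2$, and fix $\delta\in(0,1)$. For some $\kappa>0$, the smallest $n$ with $\mathsf P(n,1,s)\le\delta$ is $\Omega(\min\{e^{\kappa s},\log p\})$ and $O(\min\{e^{2\lambda s},\log p\})$.*

TABLE I. Samples needed for one output, with $k\ge p^\alpha$.

| Parameters | Criterion | Necessary | Sufficient |
|---|---|---|---|
| Any $\lambda$; $s\ge2$ | $\mathsf P\le\delta$ | $\Omega(\min\{e^{\kappa s},\log p\})$ | $O(\min\{e^{2\lambda s},\log p\})$ |
| $(d-1)t<1$; $\log\log p\ll s\le p^{o(1)}$ | $\mathsf P\le\delta$ | $(1-\varepsilon)n^*$ | $(1+\varepsilon)n^*$ |
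| $(d-1)t<1$; $s,k\ge\alpha p$ | $\mathsf D=o(p)$ | $(1-\varepsilon)n^*$ | $(1+\varepsilon)n^*$ |

## V. Conclusion

We have studied when the data of one Ising model can stand in for the data of a partially identical one. In the regime of Corollary 1(a), the number of samples that can be converted jumps from none to all at $n^*$. For matchings, conversion can succeed well before a given neighborhood can be learned. We have not determined the sharp constant outside $(d-1)t<1$, for total variation with polynomially large $s$, or for matchings.

## Appendix A. Proof of Theorem 1

The appendices use the following published results.

* **(F1)** In a zero-field ferromagnet, $\mathbb E[x_ux_v]\ge0$, and $\mathbb E[x_ux_v]\ge t$ on edges. The conditional law given $x_\Gamma=\xi$ is stochastically increasing in $\xi$ [20].
* **(F2)** In such a model, $\mathbb E[x_ux_v]$ is at most the sum of $t^{\rm length}$ over self-avoiding paths from $u$ to $v$, with parallel edges counted separately [21].
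* **(F3)** For fixed $\lambda$ and $d$, a graph on $N$ nodes can be recovered exactly with probability $1-\delta$ from $O(\log(N/\delta))$ samples [5].
* **(F4)** Take i.i.d. points $z_1,\dots,z_N$ and independent uniform signs $\sigma_i$. The Rademacher average of a function class is $\mathfrak R=\mathbb E\sup_h|N^{-1}\sum_i\sigma_ih(z_i)|$. The expected largest gap between empirical and true means over the class is at most $2\mathfrak R$. Composing the class with an $L$-Lipschitz function vanishing at zero multiplies $\mathfrak R$ by at most $2L$ [22].
* **(F5)** If $h:\mathcal X^n\to\mathcal X$ has Fourier weight at least $1-\omega$ on degree one, then $h$ differs from some signed coordinate function on an $O(\omega)$ fraction of the cube. The constant is absolute [18].

For part (a), accept a sample $x$ with probability

$$\exp\Big(\lambda\sum_{A_2\setminus A_1}x_ux_v-\lambda\sum_{A_1\setminus A_2}x_ux_v-\lambda s\Big)\in[e^{-2\lambda s},1].$$

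The first accepted sample has law $f_2$. The probability that none is accepted is at most $\exp(-ne^{-2\lambda s})$.

For the other parts, assume $\varrho\triangleq(d-1)t<1$. Constants $C$ depend only on $\lambda$ and $d$.

**Lemma 1.** *Suppose that two graphs of degree at most $d$ differ only in edges with both ends in $\Gamma$. Their Ising models have a coupling $(x,x')$ such that, for all $R\ge1$,*

$$\sum_{w:\,\mathrm{dist}(w,\Gamma)\ge R}\mathbb P[x_w\ne x'_w]\le C|\Gamma|\varrho^R.$$

*Moreover, $\sum_w\mathbb E[x_ux_w]\le C$ for every node $u$.*

*Proof.* Given $x_\Gamma=\xi$, both models have the same law $\nu_\xi$ outside $\Gamma$. Let $\mu_w$ be the mean of $x_w$ under the all-plus condition $\nu_+$. By (F1) and symmetry, each $\nu_\xi$ has a monotone coupling with $\nu_+$ that disagrees at $w$ with probability at most $\mu_w$. Coupling both models through $\nu_+$ gives $\mathbb P[x_w\neq x_w']\le2\mu_w$.

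Contract $\Gamma$ to one node. Then $\mu_w$ is the correlation of $w$ with that node, from which there are at most $|\Gamma|d(d-1)^{\ell-1}$ self-avoiding paths of length $\ell$. Summing (F2) over $\ell\ge R$ proves the first claim. The same sum with $\Gamma=\{u\}$ proves the second. ∎

**Lemma 2.** *From $n=\lceil(1+\varepsilon)n^*\rceil$ samples, the neighborhood in $\mathcal G_1$ of any given node $u$ can be found with error probability $p^{-\Omega(1)}$.*

*Proof.* Fix a small $\beta>0$. Let $S$ be the set of nodes other than $u$ whose empirical correlation with $u$ is at least $t-\beta$. Let $N=\{w:\mathbb E[x_ux_w]>\beta\}$, so that $|N|\le C/\beta$ by Lemma 1.

By (F1) and Hoeffding's inequality, $S$ contains every neighbor of $u$ except with probability $de^{-n\beta^2/2}$. A node outside $N$ enters $S$ with probability at most

$$\exp\Big(-nD_{\rm KL}\big(\tfrac{1+t-\beta}2\,\big\|\,\tfrac{1+\beta}2\big)\Big)\le p^{-1-\varepsilon/2},$$

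because this binary divergence tends to $I(t)$ as $\beta\to0$. Thus, with probability $1-p^{-\Omega(1)}$, the set $S$ contains the neighborhood and is contained in $N$.

For $w\in S$, compare $\mathbb P[x_u=1\mid x_S]$ at the all-plus configuration and at the configuration with only $w$ flipped. By the Markov property, the difference is zero for a non-neighbor and at least a positive constant for a neighbor. Each conditioning event has probability at least $(1+e^{2\lambda d})^{-|N|}$. Since $|N|$ is bounded, the empirical law of $x_N$ achieves any fixed accuracy with probability $1-p^{-\Omega(1)}$. Thresholding the empirical differences therefore identifies the neighbors. ∎

*Proof of part (b).* Assume $s\ge1$, and let $\Gamma$ be the set of endpoints of $A_1\Delta A_2$. Set $R=\lceil\log(ns\log p)/\log(1/\varrho)\rceil$. Let $\Lambda$ be the set of nodes at distance less than $R$ from $\Gamma$, so that $|\Lambda|\le2sd^R=p^{o(1)}$.

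A breadth-first search using Lemma 2 finds $\Lambda$ and all edges of $\mathcal G_1$ touching it with probability $1-o(1)$. The side information then gives the edges of $\mathcal G_2$ touching $\Lambda$. In each sample, keep the spins outside $\Lambda$ and redraw those inside from their conditional law under $f_2$.

With probability $1-o(1)$, this procedure coincides with the ideal one that is given the true edges. The ideal outputs are independent. By Lemma 1, each is within $2Cs\varrho^R\le2C/(n\log p)$ of $f_2$ in total variation. The total error is $o(1)$. ∎

*Proof of part (c).* Use Lemma 2 and the side information to estimate every neighborhood of $\mathcal G_2$. Replace estimates of size greater than $d$ by the empty set, and keep the edges reported by both endpoints. The resulting graph has degree at most $d$, and the expected number of edges in which it differs from $\mathcal G_2$ is $o(p)$. Output a sample of its Ising model. Lemma 1, with $R=1$ and $\Gamma$ the endpoints of the wrong edges, bounds the distortion by $O(\mathbb E|\Gamma|)=o(p)$. ∎

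## Appendix B. Proof of Theorem 2

Let $\Gamma$ be the set of endpoints of $A_1\cup A_2$. Every other node is isolated, lies on an isolated edge, or is one of at most $|\Gamma|$ leaves attached to $\Gamma$. Hence the marginal of $f_i$ on $\Gamma$ is the Ising model of the induced graph. By (F3), these induced graphs can be recovered with probability $1-o(1)$. Draw $Y_\Gamma$ from the second one.

Assign $w\notin\Gamma$ to $u\in\Gamma$ if $u$ is the unique node of $\Gamma$ whose empirical correlation with $w$, over the first $n-1$ samples, is at least $t-\beta$. Output $Y_w=X^n_wX^n_uY_u$ in that case, and $Y_w=X^n_w$ if $w$ is unassigned.

A leaf has correlation $t$ with its parent and at most $t\tanh(\lambda d)$ with any other node of $\Gamma$. For small $\beta$, Hoeffding's inequality and a union bound show that all leaves are assigned correctly with probability $1-o(1)$. We may therefore analyze the ideal procedure that is given the induced graphs and the leaves' assignments. Its output on $\Gamma$ and the leaves has exactly the target law.

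Condition on that output and on all data at those nodes. The remaining components are independent. Each remaining node outputs $X^n_w$ times a sign determined by its first $n-1$ spins. For small $\beta$ and large $p$, this sign is negative with probability at most

$$\pi\triangleq|\Gamma|e^{-(n-1)I(t-\beta)}\le p^{-1/2-\varepsilon/2}.$$

Isolated nodes thus remain uniform. Each isolated edge has a flip-symmetric output with correlation in $[t(1-4\pi),t]$, so its divergence from the target is $O(\pi^2)$. The total divergence is $O(p\pi^2)=o(1)$, and Pinsker's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3

We hide two structures in $H$. Isolated edges force the converter to copy one input on nearly all of a large set of nodes. Paths carry the effect of the private edges to nodes of that set which the converter cannot locate.

### 1) Preliminary estimates

Assume $n\le(1-\varepsilon)n^*$. Put $c=1-\varepsilon/2$ and $\gamma_0=\varepsilon^2I(t)/(8\lambda^2)$, and fix $0<\gamma<\min\{\alpha,\varepsilon/4,\gamma_0\}$.

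The *signature* of node $w$ is $a_w=(X^1_w,\dots,X^n_w)$. We write $\mathbb E_a$ for the uniform average over $a\in\mathcal X^n$, and $\langle\cdot\rangle_W$ for the average over the nodes of a set $W$. Inside $\langle\cdot\rangle_W$, functions on $\mathcal X^n$ are evaluated at the signatures. Define

$$K(a,b)=\prod_{i=1}^n(1+ta_ib_i),\qquad Th(b)=\mathbb E_a[K(a,b)h(a)],\qquad\tilde K=K\,\mathbf 1\{K\le p^c\}.$$

On a forest, the signatures have density $\prod_{(u,v)\in E_1}K(a_u,a_v)$ with respect to the uniform law. The operator $T$ contracts the $L^1$ norm and multiplies Fourier coefficients of degree $\ell$ by $t^\ell$. For $y\in\mathcal X^W$, let

$$g_y(a)=\langle K(a,a_w)\,y_w\rangle_W .$$

**Lemma 3.** *Let $U$ and $W$ be disjoint sets of $\Theta(p)$ nodes with independent uniform signatures. For large $p$:*

*(i) A pair $(a,b)$ with density $K$ satisfies $\mathbb P[K(a,b)>p^c]\le p^{-\gamma_0}$.*

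*(ii) For every $a$, we have $\mathbb E|\langle K(a,a_w)\rangle_W-1|\le2p^{-\gamma}$.*

*(iii) The class $\{g_y:y\in\mathcal X^W\}$ on $U$ and the class $\{Th:|h|\le1\}$ on $W$ have expected Rademacher averages at most $p^{-\gamma}$.*

*Proof.* In (i), $\log K$ is a sum of $n$ independent variables of mean $I(t)$ and range $2\lambda$. It must exceed its mean by at least $\frac\varepsilon2\log p$, so Hoeffding's inequality gives the claim.

Split $K$ into $\tilde K$ and the remainder. Since $\mathbb E_b\tilde K(a,b)^2\le p^c$, for independent uniform signs $\sigma_w$ we have

$$\mathbb E|\langle\sigma_wK(a,a_w)\rangle_W|\le\sqrt{p^c/|W|}+p^{-\gamma_0}\le p^{-\gamma}.\tag{6}$$

Part (ii) follows by (F4). In (iii), the two suprema equal $\big\langle|\langle\sigma_uK(a_u,a_w)\rangle_U|\big\rangle_W$ and $\mathbb E_a|\langle\sigma_wK(a,a_w)\rangle_W|$. Their expectations are bounded by (6), applied to $U$ and to $W$. ∎

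**Remark 1.** Suppose that a given node has one neighbor, uniform among $\Theta(p)$ otherwise isolated nodes. By (i), any decoder finds it with probability at most $p^{-\gamma_0}+O(p^{c-1})=o(1)$.

### 2) Preserving hidden edges forces copying

Set $M=\lceil p^{\gamma/4}\rceil$ and $\zeta=p^{-\gamma/10}$.

**Lemma 4.** *Let $U$ and $W$ be disjoint sets of $\Theta(p)$ nodes. Suppose that the only edges are $M$ disjoint pairs $(u_i,w_i)\in U\times W$, chosen uniformly. Let $Y\in\mathcal X^{U\cup W}$ be any randomized function of the samples. With probability $1-o(1)$, the following implication holds. If*

$$|\langle Y\rangle_U|\le\zeta\quad\text{and}\quad\frac1M\sum_{i=1}^MY_{u_i}Y_{w_i}\ge t-\zeta,\tag{7}$$

*then, on $W$, the vector $Y$ differs from one of $\pm X^1,\dots,\pm X^n$ in $O(\zeta p)$ positions.*

*Proof. Step 1: change of measure.* Let $\mathbb P$ be the true joint law of the pairs and the signatures. Define another law $\mathbb Q$ as follows. The signatures are independent and uniform. Given them, the $M$ pairs are drawn independently with probabilities

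$$\frac{K(a_u,a_w)}{|U||W|Z},\qquad Z=\big\langle\langle K(a_u,a_w)\rangle_W\big\rangle_U .$$

Under both laws, $Y$ is generated from the signatures by the same rule.

Whenever the pairs are disjoint, $\mathbb P\ge Z^M\mathbb Q$ pointwise. By Lemma 3(ii), $Z\ge1-p^{-\gamma/2}$ with $\mathbb Q$-probability $1-o(1)$, and then $Z^M\ge1-o(1)$.

To bound collisions, put $\rho_u=\langle K(a_u,a_w)\rangle_W$. Given the signatures, the probability that $u_1=u_2$ is at most

$$\max_u\frac{\rho_u}{|U|Z}\le\frac1Z\Big(\frac1{|U|}+\langle|\rho_u-1|\rangle_U\Big).$$

The same bound holds on the other side. By Lemma 3(ii), the $\mathbb Q$-probability that $Z\ge1/2$ and two pairs meet is $O(M^2p^{-\gamma})=o(1)$. Therefore $d_{\rm TV}(\mathbb P,\mathbb Q)=o(1)$, and we work under $\mathbb Q$.

Write $g=g_y$ with $y=Y_W$. Given the signatures and $Y$, the products $Y_{u_i}Y_{w_i}$ are i.i.d. with mean $\langle Yg\rangle_U/Z$. Since $M\zeta^2\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, condition (7) implies

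$$\langle Yg\rangle_U\ge t-3\zeta.\tag{8}$$

*Step 2: passage to the cube.* By Lemma 3(iii), (F4) and Markov's inequality, with probability $1-o(1)$,

$$\big|\langle|g_y-\vartheta|\rangle_U-\mathbb E_a|g_y-\vartheta|\big|\le\zeta,\qquad\big|\langle|Th|\rangle_W-\mathbb E_a|Th|\big|\le\zeta\tag{9}$$

simultaneously for all $y\in\mathcal X^W$, all $|\vartheta|\le2$, and all functions $|h|\le2$. The shift $\vartheta$ adds only $2|U|^{-1/2}$ to the Rademacher average. Because (9) is uniform, it applies however $Y$ depends on the data.

Let $F=1$ on a half of the cube where $g$ is largest, and $F=-1$ on the other half. Let $\vartheta$ be a median of $g$ separating these halves. Since $\mathbb E_a|g|\le1$, we have $|\vartheta|\le2$. Also $\mathbb E_aF=0$ and $|g-\vartheta|=F\cdot(g-\vartheta)$. By (7) and (9),

$$\langle Yg\rangle_U\le\langle|g-\vartheta|\rangle_U+2\zeta\le\mathbb E_a[Fg]+3\zeta=\langle Y\,TF\rangle_W+3\zeta .$$

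Together with (8), this gives

$$\langle Y\,TF\rangle_W\ge t-6\zeta.\tag{10}$$

*Step 3: stability.* By (9) and (10), $\|TF\|_2\ge\mathbb E_a|TF|\ge t-7\zeta$. Let $\omega$ be the Fourier weight of $F$ above degree one. Since $F$ has mean zero,

$$(t-7\zeta)^2\le t^2(1-\omega)+t^4\omega,$$

so $\omega=O(\zeta)$. By (F5), some $\chi(a)=\pm a_i$ satisfies $\mathbb E_a|F-\chi|=O(\zeta)$.

Apply (9) to $h=F-\chi$. As $T\chi=t\chi$ and $T$ contracts $L^1$, we get $\langle|TF-t\chi|\rangle_W=O(\zeta)$. Now (10) yields $\langle Y\chi\rangle_W\ge1-O(\zeta)$, which is the claim. ∎

### 3) The end of a hidden path cannot be shortlisted

**Lemma 5.** *Fix $\beta>0$ and an integer $j\ge2$ with $t^{\varepsilon j}\le\beta I(t)/2$. Let $L_1,\dots,L_j$ be disjoint sets of $\Theta(p)$ nodes, and let $v_0$ be a further node. Suppose that the only edges form a path $v_0,v_1,\dots,v_j$, where the $v_\ell$ are independent and uniform on $L_\ell$. If $B\subset L_j$ is a randomized function of the samples with $|B|\le p^{1-\beta}$, then*

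$$\mathbb P[v_j\in B]=O(p^{-\gamma}+p^{-\beta/4}).$$

*Proof.* By Lemma 3(i), the probability that $K>p^c$ on some edge of the path is at most $jp^{-\gamma}$. For $w\in L_j$, let $Z_w$ be the average of $\prod_{\ell=1}^j\tilde K(a_{v_{\ell-1}},a_{v_\ell})$ over $v_1,\dots,v_{j-1}$, with $v_j=w$. Let $\mathbb E_0$ denote expectation with independent uniform signatures. By the Cauchy–Schwarz inequality,

$$\mathbb P[v_j\in B]\le jp^{-\gamma}+\mathbb E_0\langle\mathbf 1_B(w)Z_w\rangle_{L_j}\le jp^{-\gamma}+O(p^{-\beta/2})\,(\mathbb E_0Z_w^2)^{1/2}.\tag{11}$$

Expand $Z_w^2$ as an average over two paths. They agree on exactly the set of layers $S\subset\{1,\dots,j-1\}$ with probability $O(p^{-|S|})$. These layers cut the paths into $|S|+1$ segments.

On a segment of length $\ell$, integrating out the interior signatures of both paths leaves $\tilde K_\ell(a,b)^2$. Here $a,b$ are the signatures at its ends, and $\tilde K_\ell$ is the $\ell$-fold convolution of $\tilde K$. This kernel depends only on the coordinatewise product $ab$, and those products are independent across segments. The expectation therefore factorizes over the segments. Each factor satisfies

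$$\mathbb E_0\tilde K_\ell^2\le p^c\qquad\text{and}\qquad\mathbb E_0\tilde K_\ell^2\le(1+t^{2\ell})^n\le p^{t^{2\ell}/I(t)}.\tag{12}$$

The first bound holds because $\tilde K_\ell\le p^c$ and its mean is at most one. The second holds because $0\le\tilde K_\ell(a,b)\le\prod_i(1+t^\ell a_ib_i)$.

If $|S|+1\ge2/\varepsilon$, use the first bound on every segment. The contribution of $S$ is $O(p^{-|S|+c(|S|+1)})=O(1)$.

Otherwise, some segment has length at least $\varepsilon j/2$. Use the second bound there and the first bound elsewhere. The contribution is $O(p^{(c-1)|S|+\beta/2})$.

There are $2^{j-1}$ sets $S$, so $\mathbb E_0Z_w^2=O(p^{\beta/2})$. Substitution in (11) proves the lemma. ∎

### 4) The ensemble

Put $\beta=\gamma/20$, choose $j$ as in Lemma 5, and let $r=\min\{\lfloor s/2\rfloor,\lfloor\log p\rfloor\}$. Fix $2r$ *roots* in $V_c$ and $r$ nodes outside $V_c$. Let $A_1=\emptyset$, and let $A_2$ join the $i$th outside node to roots $2i-1$ and $2i$.

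Split the rest of $V_c$ into nearly equal sets $U,L_1,\dots,L_j$, and put $W=L_j$. Choose $H$ uniformly among all node-disjoint unions of

* one path from each root through $L_1,\dots,L_j$, in this order, and
* $M$ edges between $U$ and $W$.

Both graphs are unions of paths of bounded length. They have at most $M+2r(j+1)\le k$ edges for large $p$. Denote the far ends of the rooted paths by $e_1,\dots,e_{2r}$, and define

$$S_H(y)=\sum_{i=1}^ry_{e_{2i-1}}y_{e_{2i}},\qquad\tau=t^{2j+2}.$$

Let $\mathcal E_H$ be the set of configurations that satisfy (7) and $S_H\ge\tau r/2$.

Under $f_2$, the spins in $U$ are independent and uniform, and the $M$ edge products are independent with mean $t$. The terms of $S_H$ are independent with mean $\tau$. Chebyshev's and Hoeffding's inequalities give

$$f_2(\mathcal E_H)\ge1-e^{-\tau^2r/8}-o(1).\tag{13}$$

Now let $Y$ be the output of any converter. Among $\pm X^1,\dots,\pm X^n$, choose the one closest to $Y$ on $W$, breaking ties in a fixed order. Let $B$ be the set of their disagreements in $W$ if it has at most $p^{1-\beta}$ elements, and let $B=\emptyset$ otherwise. This set depends only on the samples and $Y$.

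First, condition on the rooted paths and apply Lemma 4 to $U$ and $W\setminus\{e_1,\dots,e_{2r}\}$. All other signatures act as independent randomness. Since $O(\zeta p)+2r\le p^{1-\beta}$, with probability $1-o(1)$ condition (7) implies that $B$ is the entire disagreement set.

Second, condition on the $M$ edges and on all rooted paths but one. The remaining path is uniform on the unused nodes of the layers, and the other signatures again act as independent randomness. Lemma 5 and a union bound over the $2r\le2\log p$ paths show that, with probability $1-o(1)$, no $e_i$ lies in $B$.

Outside an event of probability $o(1)$, therefore, $Y\in\mathcal E_H$ implies that $Y$ agrees with a single $\pm X^i$ at all the ends $e_1,\dots,e_{2r}$. In that case $S_H(X^i)=S_H(Y)\ge\tau r/2$. Under $f_1$, each $S_H(X^i)$ is a sum of $r$ independent uniform signs. Hence

$$\mathbb P[Y\in\mathcal E_H]\le ne^{-\tau^2r/8}+o(1).\tag{14}$$

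By (13) and (14), the average of $d_{\rm TV}(Q_H,f_2)$ over $H$ is at least $1-(n+1)e^{-\tau^2r/8}-o(1)$. If $r=\lfloor\log p\rfloor$, the middle term is $o(1)$. Otherwise $r\ge s/3$. This proves (5) with $\kappa=\tau^2/24$. ∎

## Appendix D. Proof of Theorem 4

We keep the definitions of Appendix C.1. Let $r=\lfloor\nu p\rfloor$ with $\nu=\min\{\alpha/4,\eta/7,1-\eta\}$. In $V_c$, fix roots $u_i,u_i'$ for $i\le r$ and two further disjoint sets $L,L'$ of $2r$ nodes each. Let $A_1=\emptyset$, and let $A_2$ join each pair $u_i,u_i'$ through its own node outside $V_c$.

The shared edges attach leaves $v_i\in L$ to $u_i$ and $v_i'\in L'$ to $u_i'$, by two independent uniform injections. The resulting pair lies in $\bar{\mathcal I}$, and $|A_2|\le s$. Let $W\subset L$ and $W'\subset L'$ be the sets of $r$ unused nodes, and define

$$\Phi_H(y)=\frac1r\sum_{i=1}^ry_{v_i}y_{v_i'}-|\langle y\rangle_W|.$$

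This function is $(2/r)$-Lipschitz in Hamming distance, and its mean under $f_2$ is at least $t^4-r^{-1/2}$. We show that $\mathbb E\,\Phi_H(Y)\le o(1)$ for every converter, where the expectation includes $H$. Some $H$ then has distortion at least $r(t^4-o(1))/2$, which proves the theorem with $\theta=\nu t^4/3$.

Let $g=g_{Y_W}$, and define $g'$ in the same way from $W'$. Let $\bar g$ and $\bar g'$ be their truncations to $[-1,1]$.

Fix $i$, and condition on the samples, on $Y$, and on all leaves except $v_i$ and $v_i'$. These two leaves are then independent. The first is distributed over the $r+1$ remaining nodes $w\in L$ with weights proportional to $K(a_{u_i},a_w)$. The conditional mean of $Y_{v_i}$ thus equals

$$\frac{r\,g(a_{u_i})+K_iY_{v_i}}{r\,\rho_i+K_i},\qquad K_i=K(a_{u_i},a_{v_i}),\quad\rho_i=\langle K(a_{u_i},a_w)\rangle_W .$$

By Lemma 3, $K_i/r\to0$ and $\rho_i\to1$ in probability. Since $|g(a_{u_i})|\le\rho_i$, this mean differs from $\bar g(a_{u_i})$ by $o(1)$ in probability. Both quantities are bounded, and the same argument applies to $v_i'$. Therefore

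$$\mathbb E\,\frac1r\sum_iY_{v_i}Y_{v_i'}=\mathbb E\,\frac1r\sum_i\bar g(a_{u_i})\,\bar g'(a_{u_i'})+o(1).\tag{15}$$

Given $H$, the signatures of the roots and of $W\cup W'$ are independent and uniform. Apply Lemma 3(iii), with the roots in the role of $U$, together with (F4) and the identity $xx'=\frac14((x+x')^2-(x-x')^2)$. It follows that the average on the right of (15) is within $o(1)$ of $(\mathbb E_a\bar g)(\mathbb E_a\bar g')$ in expectation, even after maximizing the difference over $Y$.

Finally, $\mathbb E_ag=\langle Y\rangle_W$, and

$$\mathbb E_a|g-\bar g|\le\mathbb E_a|\langle K(a,a_w)\rangle_W-1|,$$

whose expectation is $o(1)$ by Lemma 3(ii). Since $|\bar g'|\le1$, the quantity in (15) is at most $\mathbb E|\langle Y\rangle_W|+o(1)$. Thus $\mathbb E\,\Phi_H(Y)\le o(1)$. ∎
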